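\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Can a Better Codebook Beat the Entropy Bound\\ for Diffusion Sampling?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For a Gaussian mixture with latent entropy $H$, the diffusion sampler studied by Aghapour and Bayraktar has discretization error $H/K$ after $K$ steps, up to logarithms. In their motivating applications the mixture centers form a codebook that the designer can choose. We ask whether a good choice improves the bound. With one codeword per symbol it does not. On \emph{every} sufficiently large, separated codebook, some weights of entropy at most $H$ force output error of order $H/K$, even with exact scores and a schedule tuned to the target. Under a mild bound on the terminal signal-to-noise ratio, the best codebook and schedule for $N$ symbols need $\Theta(\log N)$ steps. Randomizing the encoder changes the answer. We construct a codebook in dimension $O(\log^3N)$, with $O(\sqrt{\log N})$ codewords per symbol, on which the same sampler generates \emph{every} distribution of the symbols to any fixed accuracy in \emph{two} steps. Thus adding $\frac12\log\log N+O(1)$ nats of latent entropy reduces the worst-case step count from order $\log N$ to a constant.
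\end{abstract}

\section{Introduction}

Gaussian diffusion is often applied to discrete objects. A codebook maps a token sequence or a quantized image $J$ to a point $\mu_J\in\R^d$, the reverse process runs in $\R^d$, and its output is decoded. Aghapour and Bayraktar~\cite{AB} explain why a large embedding dimension need not slow this process down. For the mixture $Z=\mu_J+\eps G_0$, exact scores and $K$ above a logarithmic threshold, they construct a $K$-step grid on which the KL error is at most
\begin{equation}\label{eq:AB}
\frac{R}{2T}+\frac{4H(J)}{K}\Bigl(2+\log_+\frac{R\,\eta_{\max}}{2H(J)}\Bigr)^2 .
\end{equation}
Here $R=\E\norm Z^2$, $T$ is the initial noise variance and $\eta_{\max}$ is the terminal signal-to-noise ratio (SNR). For $n$ tokens from a vocabulary of size $S$, this gives about $n\log S$ steps.

The centers enter \eqref{eq:AB} only through $R$. But the designer chooses them, and might use a simplex, a lattice, a hierarchy or a learned embedding. A lower bound for one hard mixture says nothing about this freedom. We therefore ask whether \emph{some} codebook lets the sampler beat the entropy bound for all data distributions.

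The answer depends on whether the encoder is deterministic. Theorem~\ref{thm:lower} treats an arbitrary separated set of $N$ centers in any dimension. Let $L$ be the logarithm of the terminal SNR, measured at the radius of the codebook. If $L^2\le K\le c\log N$, then for every $K$-step grid and every $H\ge1$ there are weights with $H(J)\le H$ for which the decoded output has error at least
\[
c\,\min\{1,H/K\}
\]
in both total variation and KL divergence. The decoder is arbitrary. If $\log N$ is larger by a factor $L$, a single choice of weights defeats all $K$-step grids. So the rate $H/K$ in \eqref{eq:AB} cannot be improved on any large codebook, and no deterministic embedding of token sequences with moderate $L$ removes either factor of $n\log S$.

Theorem~\ref{thm:two} shows that a little randomness removes the obstruction. We represent symbol $j$ by one of a constant number of unit vectors, multiplied by a uniformly random gain. The encoder does not depend on the data distribution. Two steps of the unchanged sampler, followed by nearest-codeword decoding, then reproduce any distribution on $N$ symbols. The randomization increases the latent entropy, so \eqref{eq:AB} gives no hint of this effect.

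Both results concern the noise level at which a center first becomes visible in the posterior mean. Among nearly orthogonal centers of equal length, a center of weight $2^{-h}$ appears at an SNR proportional to $h$. A schedule with few steps cannot serve all values of $h$, and every large codebook contains such a configuration. Random gains spread the threshold of each symbol over the whole range. One score evaluation then gives every symbol a chance proportional to its weight.

\section{Related Work}

\paragraph{Entropy-based upper bounds.}
Li, Cai and Wei~\cite{LCW} prove dimension-free total variation bounds for approximate Gaussian mixtures. Entropy enters through the minimum mean-square error (MMSE) in~\cite{ABZ,AB}. Wainwright~\cite{W} obtains entropy bounds from a more general complexity measure and constructs data-dependent schedules. Part (b) of Theorem~\ref{thm:lower} allows such schedules.

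\paragraph{Lower bounds for the standard sampler.}
Potaptchik, Azangulov and Deligiannidis~\cite{PAD} show that their KL bound must be linear in the intrinsic dimension. Jiao, Zhou and Li~\cite{JZL} exhibit a Gaussian target with KL error $\Omega(d/K^2)$. These results choose the geometry of the target. In our lower bound the geometry is given, and only the weights may be chosen.

\paragraph{Query complexity.}
Xun and Price~\cite{XP} use a random code of unknown size to prove that $\widetilde\Omega(\sqrt d)$ approximate score queries are necessary. Chen et al.~\cite{CCC} and Wang and Zhang~\cite{WZ} give matching algorithms. They also show that nearly $d$ queries are needed when the permitted score error is comparable to the output tolerance. These are the closest results to Theorem~\ref{thm:lower}, and we borrow from them the device of planting random subcodes of all dyadic sizes at once. Their lower bounds cover all algorithms, but they select the support and use the permitted score error to hide the planted words. Ours concerns one sampler, with exact scores, on every codebook. Some restriction on the algorithm is necessary, since the method of~\cite{CCC} uses about $\sqrt{\log N}$ queries on $N$ centers.

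\paragraph{Embedding design and random races.}
The effect of the embedding on continuous diffusion for text is studied in~\cite{CDCD,CANDI,Davis}. We are not aware of an earlier step lower bound over all embeddings, or of a fixed embedding that gives this sampler a constant step count for all distributions. Our construction uses the principle behind the Gumbel-max trick and precision sampling~\cite{AKO}: multiply each weight by a heavy-tailed variable and select the largest product. The new point is that a Gaussian posterior mean performs this multiplication when the gain is uniform.

\section{Problem Setup and Sampling Procedure}

A \emph{codebook} is a list $\mu_1,\dots,\mu_N\in\R^d$. Given weights $\pi$ on $[N]$, the target is $Z=\mu_J+\eps G_0$, where $J\sim\pi$, $\eps\ge0$ and $G_0\sim\mathcal N(0,I_d)$ is independent of $J$. Fix $0<\delta<T$ and put
\[
\eta_{\min}=(T+\eps^2)^{-1},\qquad \eta_{\max}=(\delta+\eps^2)^{-1}.
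\]
Let $P_\delta$ be the law of $\mu_J+\eta_{\max}^{-1/2}G_0$. A \emph{$K$-step grid} is a deterministic sequence $\eta_{\min}=\eta_0<\dots<\eta_K=\eta_{\max}$. Define
\[
\ell_j(y,\eta)=\ip{\mu_j}{y}-\frac\eta2\norm{\mu_j}^2,
\qquad
M(y,\eta)=\frac{\sum_j\pi_je^{\ell_j(y,\eta)}\mu_j}{\sum_j\pi_je^{\ell_j(y,\eta)}} .
\]
The vector $M(y,\eta)$ is the posterior mean of $\mu_J$ given the observation $y/\eta$ at SNR $\eta$. One exact score evaluation determines it.

We study the latent-posterior freezing sampler of~\cite{AB}, started from $\mathcal N(0,TI_d)$. After its $k$th iterate is multiplied by $\eta_k$, it reads
\begin{equation}\label{eq:sampler}
\begin{aligned}
y_0&\sim\mathcal N(0,\eta_0^2TI_d),\\
y_k&=y_{k-1}+(\eta_k-\eta_{k-1})M(y_{k-1},\eta_{k-1})+\sqrt{\eta_k-\eta_{k-1}}\,G_k ,
\end{aligned}
\end{equation}
with independent standard Gaussians $G_k$. For $\eps=0$ this is the usual stochastic DDIM, or DDPM, update. The output is $y_K/\eta_K$, and we call its law $\widehat P$.

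A \emph{decoder} is any measurable map from $\R^d$ to $[N]$, fixed before the weights are chosen. We write $Q$ for the law of the decoded output. The codebook is \emph{decodable} if some decoder recovers each $j$ from $\mu_j+\eta_{\max}^{-1/2}G_0$ with probability at least $1/2$. By a union bound, it suffices that $\eta_{\max}\norm{\mu_i-\mu_j}^2\ge8\log(2N)$ for all $i\ne j$.

\section{Analysis of Codebook Design}

\begin{assumption}[Scale of the codebook]\label{ass}
For some $D>0$, all centers satisfy $\norm{\mu_j}\le D$, and $T\ge D^2$. Moreover $\eta_{\max}\norm{\mu_i-\mu_j}^2\ge1$ for $i\ne j$. We set $L:=3+\log_+(D^2\eta_{\max})$.
\end{assumption}

The sampler thus starts above the scale of the codebook, and distinct centers are at least one terminal standard deviation apart. Nothing else is assumed about the geometry.

\begin{theorem}[One codeword per symbol]\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Take any codebook satisfying Assumption~\ref{ass}, any decoder, any $H\ge1$ and any integer $K\ge1$.
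\begin{itemize}
\item[(a)] If $\log N\ge C(K+L^2)$, then for every grid with at most $K$ steps there are weights $\pi$ with $H(J)\le H$ such that
\[
\min\{\TV(\pi,Q),\KL(\pi\,\|\,Q)\}\ge c\min\Bigl\{1,\frac{H}{K+L^2}\Bigr\}.
\]
\item[(b)] If $\log N\ge CL(K+L)$, then there are weights $\pi$ with $H(J)\le H$ such that, for every grid with at most $K$ steps,
\[
\min\{\TV(\pi,Q),\KL(\pi\,\|\,Q)\}\ge c\min\Bigl\{1,\frac{H}{K+L}\Bigr\}.
\]
\end{itemize}
If the codebook is decodable, both statements also hold for $\TV(P_\delta,\widehat P)$ and $\KL(P_\delta\,\|\,\widehat P)$.
\end{theorem}

\paragraph{Proof sketch.}
The complete argument is in Appendices~\ref{app:lower} and~\ref{app:prop}. At each dyadic length scale we extract a nearly orthonormal family of centers. The logarithms of the sizes of these families add up to order $\log N$. A grid with few steps must therefore be coarse for one of them, say of size $e^g$.

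Within this family we put a large weight on one center. We spread mass $p\asymp\min\{1,H/g\}$ uniformly over the others, and a further mass $p$ over random subsets of about $g$ different dyadic sizes. Steps that start at very low or very high SNR almost never notice these subsets. An intermediate step of normalized length $\Delta$ contributes $O(p\sqrt\Delta/g)$ to the probability of finding them. These contributions sum to a small fraction of $p$, so the sampler misses mass of order $p$. The conclusion holds outside an event of doubly exponentially small probability, which permits a union bound over grids.

\begin{remark}[The rate $H/K$]
Take $\eps=0$ and consider \eqref{eq:AB} with $R=D^2$ and entropy $H\ge1$. Whenever its discretization term is at most one, we have $L^2=O(K)$ and $H\le K$. In this whole range, Theorem~\ref{thm:lower}(a) gives $\KL(P_\delta\|\widehat P)\ge c'H/K$ on every decodable codebook with $\log N\ge C'K$. Only the logarithmic factor in \eqref{eq:AB} can therefore be improved. This is a statement about the output law, so replacing the pathwise analysis by a finer one cannot help.
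\end{remark}

\begin{remark}[The best codebook]\label{rem:best}
Fix a sufficiently small accuracy $\xi$. Choose a codebook satisfying Assumption~\ref{ass} with $L\le c'\sqrt{\log N}$, a grid and a decoder, and require $\TV(\pi,Q)\le\xi$ for all $\pi$. The least possible number of steps is $\Theta(\log N)$.

The lower bound is part (a) with $H=\log N$. For the upper bound take $\eps=0$, unit vectors at mutual distance at least one, and $\eta_{\max}=8\log(2N/\xi)$. Nearest-codeword decoding of $P_\delta$ then errs with probability at most $\xi/2$. By~\cite[Lemma~1 and Appendix~A]{AB},
\[
\KL(P_\delta\|\widehat P)\le\frac R{2T}+\frac12\sum_k\int_{\eta_{k-1}}^{\eta_k}
\bigl(\mathrm{mmse}(\eta_{k-1})-\mathrm{mmse}(\eta)\bigr)\,d\eta ,
\]
where the MMSE of $\mu_J$ is nonincreasing and at most $R=1$. On a uniform grid the right side is at most $1/(2T)+\eta_{\max}/(2K)$. Pinsker's inequality finishes the argument.
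\end{remark}

\begin{remark}[Token sequences]
With $N=S^n$, every deterministic embedding of sequences covered by Remark~\ref{rem:best} needs $\Omega(n\log S)$ steps. The embedding need not act token by token. For one-hot tokens and $L\le c'n\log S$, this remains true when the grid is tuned to the weights. Indeed, the proof of part (b) only needs $e^{C(K+L)}$ centers at mutual distance greater than $D/2$, and the Gilbert--Varshamov bound supplies $S^{\Omega(n)}$ of them.
\end{remark}

\begin{remark}
Some bound on $L$ is necessary for arbitrary decoders. For the standard basis of $\R^N$, with $T$ and $\eta_{\max}$ large powers of $N$, one step outputs an accurate copy of the vector $\pi$. A decoder can use one spare noise coordinate to sample from it.
\end{remark}

We now let the encoder choose uniformly among several codewords for each symbol. The target is still a mixture of the same form, and the sampler is still \eqref{eq:sampler}.

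\begin{theorem}[Random gains]\label{thm:two}
For every $\xi\in(0,1)$ there is $C_\xi$ such that the following holds for all $N\ge C_\xi$, with $\eps=0$. There are a decodable codebook $(\mu_{j,a})_{j\in[N],\,a\in[N']}$ in $\R^d$ and a two-step grid, satisfying Assumption~\ref{ass}, with
\[
N'\le C_\xi\sqrt{\log N},\qquad d\le C_\xi\log^3N,\qquad D^2\eta_{\max}\le C_\xi\log^3N .
\]
For any distribution $\pi$ on $[N]$, run \eqref{eq:sampler} on the mixture that gives $\mu_{j,a}$ weight $\pi_j/N'$. Let $\widehat J$ be the first index of the codeword nearest to the output. Then
\[
\TV\bigl(\pi,\mathrm{Law}(\widehat J)\bigr)\le\xi .
\]
\end{theorem}

\paragraph{Proof sketch.}
Encode $j$ as $av_j$, where the unit vectors $v_j$ are nearly orthogonal and the gain $a$ is uniform on a symmetric progression. The first step produces an almost standard Gaussian $y_1$. In the posterior mean at $\eta=1$, the coefficient of $v_j$ is approximately proportional to
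\[
\pi_j\int_{\R}a\,e^{ag_j-a^2/2}\,da=\pi_j\,\frac{g_j}{\varphi(g_j)},\qquad g_j=\ip{v_j}{y_1},
\]
where $\varphi$ is the standard normal density. By Mills' ratio, $|g_j|/\varphi(g_j)$ has a tail proportional to $1/x$. Hence, over several independent copies, the largest coefficient in absolute value belongs to $j$ with probability close to $\pi_j$. The second step moves to the posterior mean, and the nearest codeword identifies this coefficient. Appendix~\ref{app:two} gives the proof.

\begin{remark}
The latent entropy in Theorem~\ref{thm:two} exceeds that of $\pi$ by at most $\frac12\log\log N+O_\xi(1)$. Also $L=O_\xi(\log\log N)$, well inside the range of Remark~\ref{rem:best}. The sampler reproduces the law of the symbol but not that of the gain. Encoding $\widehat J$ afresh gives a sample of the full mixture, to accuracy $\xi$, without another score evaluation.
\end{remark}

\section*{Limitations}
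Theorem~\ref{thm:lower} concerns the sampler \eqref{eq:sampler} on grids that do not depend on the current trajectory. Its constants are poor, and it does not determine the best logarithmic factor in \eqref{eq:AB}. Theorem~\ref{thm:two} counts exact score evaluations. It does not address the cost of learning the score or of finding the nearest codeword, and for sequences it embeds the whole sequence as one symbol. We do not know whether $\sqrt{\log N}$ codewords per symbol are necessary for a constant number of steps.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first state a lower bound for nearly orthonormal centers. We then find such centers inside an arbitrary codebook and select a length scale on which the bound applies.

We begin by fixing constants. Sudakov's minoration~\cite[Chapter~3]{LT} gives $c_0\in(0,1/2]$ such that $\E\max_i\ip{v_i}{G}\ge6c_0\sqrt{\log n}$ for a standard Gaussian $G$ and any $n$ vectors at mutual distance at least one. Put
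\[
\beta=c_0^2/8,\qquad A=1+25/c_0^2,\qquad\gamma=1/A,
\]
and fix $\theta\in(0,1)$ with $6\sqrt\theta+2\theta\le\beta/8$.

A set $F$ of indices is \emph{nearly orthonormal of radius $r$} if there is $z\in\R^d$ such that $\mu_u=z+rv_u$ for $u\in F$, with
\[
1-\gamma\le\norm{v_u}^2\le1,\qquad|\ip{v_u}{v_{u'}}|\le\gamma\quad(u\ne u').
\]
We will always have $r\le D$. The step lengths and times of a grid at this radius are
\[
\Delta_k=r^2(\eta_k-\eta_{k-1})\le e^L,\qquad
\tau_0=r^2\eta_0^2T\le1,\qquad
\tau_k=\tau_0+\Delta_1+\dots+\Delta_k .
\]

\begin{proposition}\label{prop}
There are universal $\kappa\in(0,1)$ and $g_0$ with the following property. Let $g\ge g_0$, $K\le g^2$, $L\le\kappa g$, $H\ge1$ and $p=\min\{1,H/(7g)\}$. Let $F$ be nearly orthonormal of radius $r\le D$, with $|F|=\lceil e^g\rceil+1$. Then there are random weights $\pi$ on $F$ such that, for each decoder and each grid with at most $K$ steps satisfying
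\begin{equation}\label{eq:coarse}
\sum_{k\ge1:\ \tau_k\le Ag}\sqrt{\Delta_k}\le\kappa g,
\end{equation}
the following holds with probability at least $1-\exp(-e^{\kappa g})$. The entropy of $\pi$ is at most $H$, and some set $\mathcal A\subseteq F$ has
\begin{equation}\label{eq:miss}
\pi(\mathcal A)\ge p/14,\qquad Q(\mathcal A)\le p/100 .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:prop}. Suppose that \eqref{eq:miss} holds, even with $p/50$ in place of $p/100$. Then $\TV(\pi,Q)\ge cp$ and $\KL(\pi\|Q)\ge(\sqrt{\pi(\mathcal A)}-\sqrt{Q(\mathcal A)})^2\ge cp$. For a decodable codebook, use the decoder in the definition. The points decoded into $\mathcal A$ have $P_\delta$-mass at least $p/28$ and $\widehat P$-mass at most $p/50$, which gives the same bounds for $P_\delta$ and $\widehat P$. It remains to apply the proposition with $g=O(K+L^2)$ in part (a) and $g=O(K+L)$ in part (b).

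The next lemma is an elementary Euclidean statement in the spirit of metric Ramsey theory~\cite{BLMN}.

\begin{lemma}\label{lem:extract}
There are universal $c_1\in(0,1)$ and $b_0$ with the following property. Any $b\ge b_0$ centers in a ball of radius $\rho$, at mutual distance greater than $\rho/2$, contain a nearly orthonormal family of size $\lceil b^{c_1}\rceil+1$ and radius in $[\rho/4,\rho]$.
\end{lemma}

\begin{proof}
Suppose the current set has $n\ge2$ points in a ball of radius $r$. If some ball of radius $r\sqrt{1-\gamma^2}$ contains at least $\sqrt n$ of them, pass to that ball and those points. At least two points always remain, so $r>\rho/4$ throughout. The procedure therefore stops after at most $j_0=j_0(\gamma)$ rounds, with $n\ge b^{2^{-j_0}}$.

Rescale the last ball to the unit ball. Discard the fewer than $\sqrt n$ points with $\norm v^2\le1-\gamma^2$. If $\norm v,\norm w\le1$ and $\ip vw>\gamma$, then $\norm{w-\gamma v}^2\le1-\gamma^2$. The same holds with $-v$ in place of $v$. Thus each $v$ has fewer than $2\sqrt n$ points $w$ with $|\ip vw|>\gamma$, and these include $v$ itself. Greedy selection gives a nearly orthonormal family of size at least $(\sqrt n-1)/2$. Take $c_1=2^{-j_0-2}$.
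\end{proof}

Let $\rho_i=2^{-i}D$. Let $b_i$ be the largest number of centers that lie in a ball of radius $\rho_i$ and have mutual distance greater than $\rho_i/2$. The centers in any ball of radius $\rho_i$ can be covered by $b_i$ balls of radius $\rho_{i+1}$. Let $I$ be the first index with $2\rho_I<\eta_{\max}^{-1/2}$. Then $I\le L$, and a ball of radius $\rho_I$ contains at most one center. Hence
\begin{equation}\label{eq:scales}
\sum_{i<I}\log b_i\ge\log N .
\end{equation}

\paragraph{Part (a).}
Giving weight zero to surplus centers, we may assume $N=\lceil e^{C(K+L^2)}\rceil$. Keep the scales $i<I$ with $\log b_i\ge(\log N)/(2L)$, and put $g_i=c_1\log b_i$. By \eqref{eq:scales}, their sum $\bar g$ is at least $\frac12c_1\log N$. Each of them satisfies
\[
c_1C\max\{L/2,\sqrt K\}\le g_i\le\log N .
\]
For large $C$ this gives $g_i\ge g_0$, $K\le g_i^2$ and $L\le\kappa g_i$. Lemma~\ref{lem:extract} provides a family of size $\lceil e^{g_i}\rceil+1$ and radius $r_i\in[\rho_i/4,\rho_i]$.

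Let $S_i$ be the left side of \eqref{eq:coarse} for this family, and let $\Theta=\sqrt{\bar g/K}$. The terms of $S_i$ larger than $\Theta$ sum to at most $Ag_i/\Theta$, because their squares sum to at most $Ag_i$. For fixed $k$, the terms $r_i\sqrt{\eta_k-\eta_{k-1}}$ not exceeding $\Theta$ sum over $i$ to at most $8\Theta$, by comparison with the geometric sequence $\rho_i$. Therefore
\[
\sum_iS_i\le\frac{A\bar g}{\Theta}+8K\Theta=(A+8)\sqrt{K/\bar g}\;\bar g\le\kappa\bar g
\]
when $C$ is large. Some scale has $S_i\le\kappa g_i$, and Proposition~\ref{prop} applies to it.

\paragraph{Part (b).}
By \eqref{eq:scales}, some scale has $\log b_i\ge C(K+L)$. Set $g=c_1C(K+L)$ and take a nearly orthonormal family $F$ of size $\lceil e^g\rceil+1$. For large $C$ we have $g\ge g_0$, $K\le g$ and $L\le\kappa g$. Every grid with at most $K$ steps satisfies \eqref{eq:coarse}, since the left side is at most $\sqrt{KAg}$ by Cauchy--Schwarz.

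Let $\chi=e^{-3g}/D^2$. At most $e^{5g^2}$ of these grids have all interior points in $\chi\mathbb Z$. By a union bound, one realization of $\pi$ satisfies the conclusion of Proposition~\ref{prop} for all of them.

Given any other grid, round each interior point $\eta_k$ up to $\eta_k'\in\chi\mathbb Z\cup\{\eta_{\max}\}$. Interpolate both samplers as diffusions in $\eta$ with unit noise and frozen drifts of norm at most $D$. Outside a set of times of length $K\chi$, their drifts along a common path are $M(y(\eta_k),\eta_k)$ and $M(y(\eta_k'),\eta_k')$, with the same $k$. These differ by at most $2D\max_{u\in F}|\ell_u-\ell_u'|$, where $\ell_u,\ell_u'$ are the two log-likelihoods. Under either path law, $\E|\ell_u-\ell_u'|^2\le7D^2\chi$. Bounding the maximum of the squares by their sum, Girsanov's theorem bounds the KL divergence between the path laws by
\[
2KD^2\chi+14\,\eta_{\max}D^2|F|\,D^2\chi\le2Ke^{-3g}+42e^{L-2g}.
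\]
Since $p\ge1/(7g)$, Pinsker's inequality shows that rounding changes $Q$ by at most $p/100$ in total variation. So every grid satisfies \eqref{eq:miss} with $p/50$ in place of $p/100$. \qed

\section{Deferred proof of Proposition~\ref{prop}}\label{app:prop}

Throughout, $g$ is larger than a universal constant, chosen after $\kappa$. We label one member of $F$ by $0$, and write $\mathbf e_u$ for the unit mass at $u$.

Call a Markov chain \emph{admissible} if it has the form \eqref{eq:sampler} with $M(y_k,\eta_k)$ replaced by $z+rm_k$. Here $m_k$ may be any convex combination of $(v_u)_{u\in F}$ with coefficients determined by $k$ and $y_k$. The sampler is admissible for any weights on $F$. For an admissible chain, write $\ell_u(k)=\ell_u(y_k,\eta_k)$. Expanding the definition gives, up to a term independent of $u$,
\begin{equation}\label{eq:loglik}
\ell_u(k)=a_u+\ip{v_u}{W(\tau_k)}+\sum_{i=1}^k\Delta_i\Bigl(\ip{v_u}{m_{i-1}}-\tfrac12\norm{v_u}^2\Bigr).
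\end{equation}
Here $a_u=-\eta_0\norm{\mu_u}^2/2\in[-1/2,0]$. The process $W$ is a standard Brownian motion whose value at $\tau_k$ is $r$ times the accumulated noise, including $y_0$.

We need three facts about admissible chains. The first is a form of Hellinger subadditivity; compare~\cite{Jay}.

\begin{lemma}\label{lem:compare}
Let $P,P'$ be the laws of admissible chains with drifts $m_k,m_k'$. Put $\varrho_k=\Delta_k\norm{m'_{k-1}-m_{k-1}}^2$, with both drifts evaluated at $y_{k-1}$. For every event $E$,
\[
P'(E)\le2P(E)+2\,\E_P\sum_k\min\{1,\varrho_k\}.
\]
\end{lemma}

\begin{proof}
Let $P''$ use the drift $m'$ at steps with $\varrho_k\le1$, and $m$ at the other steps. Let $E^*$ be the union of $E$ and the event that some $\varrho_k$ exceeds one. The laws $P'$ and $P''$ agree on the complement of $E^*$, so $P'(E)\le P''(E^*)$. The chain rule gives
\[
\bigl(\sqrt{P''(E^*)}-\sqrt{P(E^*)}\bigr)^2\le\KL(P\|P'')=\tfrac12\E_P\sum_k\varrho_k\mathbf 1\{\varrho_k\le1\}.
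\]
Hence $P''(E^*)\le2P(E^*)+2\KL(P\|P'')$. A union bound on $P(E^*)$ completes the proof.
\end{proof}

The second fact says that a typical center is inconspicuous at low and at high SNR, however coarse the grid is.

\begin{lemma}\label{lem:flat}
Let $s$ be large and let $V\subseteq F$ have $\lceil e^s\rceil$ members. Put
\[
\Lambda_u(k)=\frac{e^{\ell_u(k)}}{|V|^{-1}\sum_{u'\in V}e^{\ell_{u'}(k)}} .
\]
Let $U$ be uniform on $V$ and independent of an admissible chain. If $\tau_k\le\theta s$ or $\tau_k\ge As$, then
$\PP(\Lambda_U(k)>e^{\beta s/4})\le e^{-3\beta s}$.
\end{lemma}

\begin{proof}
Suppose $\tau_k\le\theta s$. Outside an event of probability $2|V|e^{-9s/2}\le e^{-3\beta s}$, all $u\in V$ satisfy $|\ip{v_u}{W(\tau_k)}|\le3\sqrt\theta\,s$. By \eqref{eq:loglik}, any two log-likelihoods on $V$ then differ by at most $\frac12+6\sqrt\theta\,s+2\theta s\le\beta s/4$.

Suppose $\tau_k\ge As$. Let $j<k$ be the last index with $\tau_k-\tau_j\ge(A-1)s$; it exists because $\tau_0\le1$. Then $\tau_k-\tau_{j+1}<As$. Condition on the chain up to time $j$, which also fixes the drift of step $j+1$. Up to a common term,
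\[
\ell_u(k)=\bar a_u+\sqrt{\tau_k-\tau_j}\,\ip{v_u}{G}+e_u,\qquad
e_u=\sum_{i=j+2}^k\Delta_i\Bigl(\ip{v_u}{m_{i-1}}+\tfrac{1-\norm{v_u}^2}2\Bigr),
\]
where the $\bar a_u$ are fixed and $G$ is standard Gaussian. Let $f_u$ be the sum, over the same $i$, of $\Delta_i$ times the coefficient of $v_u$ in $m_{i-1}$. Near orthonormality and $\gamma A=1$ give $-s\le e_u\le f_u+2s$. Since $\sum_uf_u\le As$, at most $A$ indices have $f_u>s$.

Let $V_1$ consist of the $\lceil e^{s/2}\rceil$ members of $V$ with the largest $\bar a_u$. Sudakov's minoration gives $\E\max_{u'\in V_1}\ip{v_{u'}}G\ge4c_0\sqrt s$. By Gaussian concentration, this maximum is at least $2c_0\sqrt s$ with probability at least $1-e^{-2c_0^2s}$.

Work on this event, and take $u\in V\setminus V_1$ with $f_u\le s$ and $\Lambda_u(k)>2$. Since $|V|\le2e^s$, we have $\ell_u(k)>\max_V\ell(k)-s$. Comparison with the members of $V_1$ yields
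\[
\ip{v_u}G\ge2c_0\sqrt s-\frac{5s}{\sqrt{(A-1)s}}=c_0\sqrt s .
\]
Consequently
\[
\PP(\Lambda_U(k)>2)\le\frac{A+|V_1|}{|V|}+e^{-2c_0^2s}+e^{-c_0^2s/2}\le e^{-3\beta s}.\qedhere
\]
\end{proof}

Posterior probabilities need not be martingales along the sampler. The third fact is a substitute.

\begin{lemma}\label{lem:odds}
Let $(w_u)_{u\in F\setminus\{0\}}$ be nonnegative with positive sum, and put $O_k=\sum_{u\ne0}w_ue^{\ell_u(k)-\ell_0(k)}$. Suppose an admissible chain satisfies $\norm{m_k-v_0}\le4O_k$ at every step. Then, for every $k$,
\[
\E\min\{1,O_k\}\le C_0\sum_{u\ne0}w_u,\qquad C_0=256e^3 .
\]
\end{lemma}

\begin{proof}
Put $d_u=v_u-v_0$. Then $\norm{d_u}\le2$ and $\ip{d_u}{d_{u'}}\ge1-4\gamma\ge1/2$ for $u,u'\ne0$. Condition on time $k$, and write $O=O_k$ and $\Delta=\Delta_{k+1}$. By \eqref{eq:loglik}, the next increment of $\ell_u-\ell_0$ is
\[
\ip{d_u}{W'(\Delta)}-\tfrac\Delta2\norm{d_u}^2+\Delta\ip{d_u}{m_k-v_0},
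\]
where $W'$ is a fresh Brownian motion. Hence $O_{k+1}\le e^{8\Delta O}OY_\Delta$, where $Y_t$ is a convex combination of the martingales $\exp(\ip{d_u}{W'(t)}-t\norm{d_u}^2/2)$. We have $dY_t=Y_t\ip{\bar d_t}{dW'(t)}$, where $\bar d_t$ is a convex combination of the $d_u$, so $1/2\le\norm{\bar d_t}^2\le4$. It\^o's formula gives
\[
\E Y_\Delta^{\vartheta}\le e^{-\vartheta(1-\vartheta)\Delta/4},\qquad0<\vartheta<1 .
\]

Let $f(x)=x/(1+128x)$ and suppose $a:=128\,O\le1$. Take $\vartheta=1/(1+a)$, so that $\vartheta(1-\vartheta)\ge a/4$. The weighted AM--GM inequality gives $1+aY\ge(1+a)Y^{1-\vartheta}$, that is, $f(OY)\le f(O)Y^\vartheta$. Also $f$ is increasing and $f(tx)\le tf(x)$ for $t\ge1$. Thus
\[
\E[f(O_{k+1})\mid y_0,\dots,y_k]\le e^{8\Delta O}f(O)e^{-a\Delta/16}=f(O).
\]
Let $k_*$ be the first time that $O_k>1/128$. Then $f(O_{k\wedge k_*})$ is a supermartingale, and $\min\{1,O_k\}\le256f(O_{k\wedge k_*})$. Finally, $\tau_0\le1$ and $|a_u-a_0|\le1/2$ give $\E f(O_0)\le\E O_0\le e^3\sum_uw_u$.
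\end{proof}

\paragraph{The random weights.}
Carry out the following construction independently for $s=g$ and for $s=\theta g/A$. Choose $V\subseteq F\setminus\{0\}$ with $\lceil e^s\rceil$ members, and let $\nu$ be uniform on $V$. Let
\[
\mathcal H=\{h\in\mathbb N:e^{\beta s}\le2^h\le e^{2\beta s}\},\qquad\text{so that }|\mathcal H|\ge\beta s .
\]
For each pair $x=(u,h)\in V\times\mathcal H$, put
\[
\lambda_x=\frac{2^h}{|V|},\qquad q_x=\frac{p}{2^h|\mathcal H|},
\]
and draw independent variables $B_x\sim\mathrm{Bernoulli}(\lambda_x)$. In sums over $x$, the letter $u$ always denotes its first coordinate. The \emph{planted measure} $\sum_xB_xq_x\mathbf e_u$ has mean $p\nu$.

Let $\omega$ be the sum of $\mathbf e_0$, the two measures $p\nu$ and the two planted measures. Let $\pi$ be $\omega$ normalized. Since $q_x\le pe^{-\beta s}$, Chernoff's bound shows that each planted measure has mass at most $2p$, except with probability $\exp(-ce^{\beta s})$. When both do, $\omega(F)\le7$ and $\pi(F\setminus\{0\})\le6p$. Using $p\ge1/(7g)$, we then get
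\[
H(J)\le6p\bigl(1+\log(1/p)+\log\lceil e^g\rceil\bigr)\le7pg\le H .
\]

Now fix a grid satisfying \eqref{eq:coarse}. If no $\tau_k$ lies in $(\theta g,Ag)$, take $s=g$. Otherwise take $s=\theta g/A$. Every step $k$ then satisfies at least one of
\begin{equation}\label{eq:types}
\tau_{k-1}\le\theta s,\qquad\tau_{k-1}\ge As,\qquad\tau_k\le Ag .
\end{equation}
In the second case this holds because some grid time lies in $(As,Ag)$. We take $\kappa$ small enough that $\kappa g\le\beta s/100$ for both values of $s$.

Condition on the planted measure for the other value of $s$, assuming that its mass is at most $2p$. Then
\[
\omega=\omega^0+\sum_xB_xq_x\mathbf e_u,
\]
where $\omega^0$ is fixed, $\omega^0\ge\mathbf e_0+p\nu$ and $\omega^0(F\setminus\{0\})\le4p$.

\paragraph{Revealing the planted measure.}
To obtain a very small failure probability, we reveal the variables $B_x$ during many auxiliary runs. The purpose is similar to that of presampling in cryptography~\cite{Unruh}.

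At the start of step $k$, with all likelihoods evaluated at time $k-1$, define
\begin{equation}\label{eq:w}
w_x=\frac{q_xe^{\ell_u}}{\sum_j\omega^0_je^{\ell_j}},\qquad
\sigma=\sum_x\lambda_xw_x\le1 .
\quad\text{Then}\quad w_x=\frac{\sigma\Lambda_u(k-1)}{2^h|\mathcal H|}.
\end{equation}
Call $x$ \emph{light} at this step if $\Delta_kw_x^2\le1$, and \emph{negligible} if $w_x<\zeta:=e^{-\beta s/2}$. Negligible pairs are light, since $\Delta_k\le e^L\le e^{\beta s/100}$.

Start with $\mathcal R_0=\emptyset$ and perform $n=\lceil e^{\beta s/8}\rceil$ rounds. At the start of round $i$, the variables indexed by $\mathcal R=\mathcal R_{i-1}$ have been revealed. Put $\omega^{\mathcal R}=\omega^0+\sum_{x\in\mathcal R}B_xq_x\mathbf e_u$. With fresh noise, run the admissible chain whose drift $m$ at each step is the posterior mean of $v_u$ for the weights
\begin{equation}\label{eq:ref}
\omega^{\mathcal R}+\sum_{x\notin\mathcal R,\ x\text{ light}}\lambda_xq_x\mathbf e_u .
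\end{equation}
Then reveal every pair that was not negligible at some step, and every pair whose first coordinate is the decoded output of this run. Adding these pairs to $\mathcal R$ gives $\mathcal R_i$.

Let $\mathcal F_i$ be generated by the first $i$ runs and the values revealed so far. Run $i$ uses no unrevealed variable. Thus, given $\mathcal F_{i-1}$ and run $i$, the variables $(B_x)_{x\notin\mathcal R_{i-1}}$ still have their original independent laws. Define
\[
\mathcal A_i=\{u:B_{(u,h)}=1\text{ for some }(u,h)\notin\mathcal R_{i-1}\}.
\]
We will show that one of these sets satisfies \eqref{eq:miss}.

Because $\sigma\le1$, each round reveals pairs of total $\lambda$-mass at most $K/\zeta+1$. Therefore
\[
\sum_{x\in\mathcal R_n}\lambda_xq_x\le n(K/\zeta+1)\,pe^{-\beta s}\le p/4 .
\]
Given $\mathcal F_{i-1}$, the unrevealed planted mass thus has mean at least $3p/4$. By Chernoff's bound, except with probability $n\exp(-ce^{\beta s})$,
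\begin{equation}\label{eq:mass}
\omega(\mathcal A_i)\ge p/2\quad\text{for all }i\le n .
\end{equation}

\paragraph{Comparison with the sampler.}
Let $m^\omega$ be the drift of the actual sampler, evaluated along run $i$. Put
\[
X_i=\mathbf 1\{\text{run $i$ decodes into }\mathcal A_i\}
+\sum_k\min\{1,\Delta_k\norm{m^\omega_{k-1}-m_{k-1}}^2\}.
\]
Apply Lemma~\ref{lem:compare} conditionally on $\mathcal F_{i-1}$ and on the whole array $B$. This gives
\begin{equation}\label{eq:Q}
Q(\mathcal A_i)\le2\,\E[X_i\mid B,\mathcal F_{i-1}].
\end{equation}

We have $m^\omega-m=\sum_j\omega_je^{\ell_j}(v_j-m)/\sum_j\omega_je^{\ell_j}$. The numerator vanishes if $\omega$ is replaced by \eqref{eq:ref}, and the denominator is at least $\sum_j\omega_j^0e^{\ell_j}$. Hence
\[
\norm{m^\omega-m}\le
\Bigl\lVert\sum_{x\notin\mathcal R}\bigl(B_x-\lambda_x\mathbf 1\{x\text{ light}\}\bigr)w_x(v_u-m)\Bigr\rVert .
\]
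At step $k$, write the last sum as $\Phi_k+\Phi_k'$, where $\Phi_k'$ collects the negligible pairs.

Given $\mathcal F_{i-1}$ and the run, the terms of $\Phi_k'$ are independent and centered. Their norms are at most $2\zeta$ and their second moments sum to at most $4\zeta$. Bernstein's inequality in Hilbert space~\cite{Pin} states that such a sum, with norm bound $b$ and total second moment $v$, exceeds $t$ in norm with probability at most $2\exp(-t^2/(2v+2bt/3))$. So $\norm{\Phi_k'}\le\zeta^{1/4}$ in all rounds and steps, except with probability $2nK\exp(-e^{\beta s/4}/10)$.

Define $X_i'$ as $X_i$, with $\Phi_k$ in place of $m^\omega_{k-1}-m_{k-1}$. This variable is $\mathcal F_i$-measurable. Put $p_0=p/1200$. On the event just described,
\begin{equation}\label{eq:XX}
X_i\le2X_i'+2Ke^L\zeta^{1/2}\le2X_i'+p_0 .
\end{equation}

\paragraph{The expected cost of one round.}
We claim that, whenever the revealed planted mass is at most $2p$,
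\begin{equation}\label{eq:claim}
\E[X_i'\mid\mathcal F_{i-1}]\le p_0 .
\end{equation}
First condition also on run $i$. The indicator in $X_i'$ has mean at most $\sum_h2^h/|V|\le2e^{(2\beta-1)s}$. If $B_x=0$ for all unrevealed pairs that are not light, then $\Phi_k$ equals its light part, which is a sum of independent centered terms. Therefore
\begin{align}
\E\min\{1,\Delta_k\norm{\Phi_k}^2\}
&\le\sum_{x\text{ not light}}\lambda_x+4\Delta_k\sum_{x\text{ light}}\lambda_xw_x^2\notag\\
&\le4\,\E_U\sum_{h\in\mathcal H}2^h\min\{1,\alpha_U^24^{-h}\},
\qquad\alpha_u=\frac{\sqrt{\Delta_k}\,\sigma\Lambda_u(k-1)}{|\mathcal H|},\label{eq:cost}
\end{align}
by \eqref{eq:w}, with $U$ uniform on $V$. We now average over the run, using \eqref{eq:types}.

If $\tau_{k-1}\le\theta s$ or $\tau_{k-1}\ge As$, Lemma~\ref{lem:flat} bounds the mean of \eqref{eq:cost} by
\[
4e^{-3\beta s}\sum_{h\in\mathcal H}2^h+4e^{L+\beta s/2}\sum_{h\in\mathcal H}2^{-h}
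\le8e^{-\beta s}+8e^{L-\beta s/2}.
\]
There are at most $g^2$ such steps, and $p\ge1/(7g)$. Together with the indicator, they contribute at most $p_0/2$.

Every other step has $\tau_k\le Ag$. Splitting the sum at $2^h=\alpha$ gives $\sum_h2^h\min\{1,\alpha^24^{-h}\}\le4\alpha$. Since $\E_U\Lambda_U=1$, the quantity \eqref{eq:cost} is at most $16\sqrt{\Delta_k}\,\sigma/|\mathcal H|$.

Define $O_k$ as in Lemma~\ref{lem:odds}, using the weights $\omega^{\mathcal R}$. Their mass outside $0$ is at most $6p$, and $\sigma\le\min\{1,O_{k-1}\}$. The second term of \eqref{eq:ref} is at most $p\nu\le\omega^{\mathcal R}$. So the run's posterior at time $k$ puts mass at most $2O_k$ outside $0$, and $\norm{m_k-v_0}\le4O_k$. Lemma~\ref{lem:odds} gives $\E\sigma\le6C_0p$. By \eqref{eq:coarse}, these steps contribute at most
\[
\frac{96C_0p\,\kappa g}{\beta s}\le\frac{96C_0A\kappa}{\beta\theta}\,p\le\frac{p_0}2
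\]
for a small universal $\kappa$. This proves \eqref{eq:claim}.

\paragraph{Conclusion.}
Both $X_i$ and $X_i'$ lie in $[0,K+1]$. Apply the Azuma--Hoeffding inequality to $X_i$ in the filtration generated by $B$ and $\mathcal F_i$, and to $X_i'$ in the filtration $\mathcal F_i$. Except with probability $2\exp(-np_0^2/(2(K+1)^2))$, and outside the exceptional events above, \eqref{eq:XX} and \eqref{eq:claim} give
\[
\frac1n\sum_i\E[X_i\mid B,\mathcal F_{i-1}]
\le\frac1n\sum_iX_i+p_0
\le\frac2n\sum_iX_i'+2p_0\le6p_0 .
\]
By \eqref{eq:Q}, some $i$ has $Q(\mathcal A_i)\le12p_0=p/100$. By \eqref{eq:mass}, $\pi(\mathcal A_i)\ge p/14$. The exceptional probabilities sum to at most $\exp(-e^{\kappa g})$ for large $g$. The existence of a set satisfying \eqref{eq:miss} depends only on $\pi$, and not on the auxiliary runs, so the proposition follows. \qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

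It suffices to prove an error bound $O(\xi)$, with a universal constant, for $\xi\le1/10$. Write $n=\log N$. We choose a spacing $b$ and then an integer $q$, both depending only on $\xi$, and finally take $N$ large.

\paragraph{The codebook and the grid.}
Put $\rho=\xi/(12qn)$. There are unit vectors $v_1,\dots,v_N$ in dimension $\lceil6n/\rho^2\rceil$ with $|\ip{v_j}{v_{j'}}|\le\rho$ for $j\ne j'$. Indeed, for normalized random sign vectors each pair fails with probability at most $2N^{-3}$, by Hoeffding's inequality.

Let $\R^d$ be the orthogonal sum of $q$ copies of this space, and let $v_{j,i}$ be the copy of $v_j$ in block $i$. The codewords of symbol $j$ are
\[
a\,v_{j,i},\qquad i\in[q],\quad a\in\mathcal G:=\{a\in b\mathbb Z:0<|a|\le3\sqrt n\}.
\]
Use the grid $\eta_0=1/T$, $\eta_1=1$, $\eta_2=1+\rho^{-2}$, and put $D=3\sqrt n$. The stated bounds on $N'$, $d$ and $D^2\eta_{\max}$ follow. Distinct codewords are at distance at least $b$, so the codebook is separated and decodable for large $N$.

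\paragraph{The first step.}
The gains are symmetric, so the mixture has mean zero for every $\pi$. As $T\to\infty$, all the finitely many log-likelihoods at $(y_0,\eta_0)$ tend to zero in probability. Hence $\E\norm{M(y_0,\eta_0)}\to0$, uniformly in $\pi$. Without this drift, $y_1$ would be exactly standard Gaussian. The drift changes its law by at most $\E\norm{M(y_0,\eta_0)}$ in total variation. Fix $T\ge D^2$ so large that this is at most $\xi$. At a cost of $\xi$, we assume from now on that $y_1\sim\mathcal N(0,I_d)$.

\paragraph{The posterior mean.}
Put $g_{j,i}=\ip{v_{j,i}}{y_1}$. Then
\[
M(y_1,1)=\frac1{\mathcal Z}\sum_{j,i}\pi_j\psi(g_{j,i})v_{j,i},
\]
where
\[
\psi(t)=\frac b2\sum_{a\in\mathcal G}a\,e^{at-a^2/2},\qquad
\mathcal Z=\frac b2\sum_{j,i}\pi_j\sum_{a\in\mathcal G}e^{ag_{j,i}-a^2/2}.
\]
For a standard normal variable $G$, let $f(t)=1/\PP(|G|>|t|)$. Then $\PP(f(G)>x)=1/x$ for $x\ge1$. We claim that, if $b$ is a small universal multiple of $\xi$, there is $C_1=C_1(\xi)$ such that for large $n$
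\begin{equation}\label{eq:pareto}
\bigl||\psi(t)|-f(t)\bigr|\le\xi f(t)+C_1\qquad(|t|\le2\sqrt n).
\end{equation}
To see this, note that $2\varphi(t)\psi(t)=b\sum_{a\in\mathcal G}a\varphi(a-t)$. Extending the sum to $b\mathbb Z$ changes it by $o(1)$ as $n\to\infty$, uniformly in $|t|\le2\sqrt n$. The extended Riemann sum differs from $\int a\varphi(a-t)\,da=t$ by at most $b$ times the total variation of the integrand, which is $O(1+|t|)$. On the other hand, Mills' ratio gives $2\varphi(t)f(t)=|t|(1+O(t^{-2}))$ for $|t|\ge1$. The relative error is therefore at most $\xi$ once $|t|$ exceeds a constant depending on $\xi$. Below that constant both functions are bounded, which proves \eqref{eq:pareto}.

\paragraph{The second step.}
Let $\Psi=\sum_{j,i}\pi_j|\psi(g_{j,i})|$. Since $\E e^{aG-a^2/2}=1$, we have $\E\mathcal Z\le3q\sqrt n$ and $\E\Psi\le9qn$. Let $\mathcal E$ be the event that
\[
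\mathcal Z\le3q\sqrt n/\xi,\qquad\Psi\le9qn/\xi,\qquad
|g_{j,i}|,\ |\ip{v_{j,i}}{G_2}|\le2\sqrt n\quad\text{for all }j,i .
\]
Markov's inequality and a union bound give $\PP(\mathcal E^c)\le3\xi$ for large $N$. Now $y_2=y_1+\rho^{-2}M(y_1,1)+\rho^{-1}G_2$. On $\mathcal E$, therefore,
\begin{equation}\label{eq:readout}
\bigl|\rho^2\mathcal Z\ip{v_{j,i}}{y_2}-\pi_j\psi(g_{j,i})\bigr|
\le\rho\Psi+4\rho\sqrt n\,\mathcal Z\le2 .
\end{equation}
For a unit vector $v$, the quantity $\max_{a\in\mathcal G}(a\ip vx-a^2/2)$ is strictly increasing in $|\ip vx|$. So the codeword nearest to the output belongs to a pair $(j,i)$ that maximizes $|\ip{v_{j,i}}{y_2}|$.

Put $Y_{j,i}=\pi_jf(g_{j,i})\mathbf 1\{|g_{j,i}|\le2\sqrt n\}$ and $\lambda=1+8\xi$. Let $E_j$ be the event that, for some $i$,
\[
\xi q\le Y_{j,i}\le q/\xi,\qquad
Y_{j',i'}\le Y_{j,i}/\lambda\quad\text{for all }(j',i')\ne(j,i).
\]
These events are disjoint. Choose $q$ so large that $C_1+2\le\xi^2q$. On $E_j\cap\mathcal E$, write $x=Y_{j,i}$. By \eqref{eq:pareto} and \eqref{eq:readout}, the quantity $\rho^2\mathcal Z|\ip{v_{j',i'}}{y_2}|$ is at least $(1-2\xi)x$ at $(j,i)$. At every other pair it is at most $(1+\xi)x/\lambda+\xi x$, which is smaller. Hence $\widehat J=j$ on $E_j\cap\mathcal E$.

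\paragraph{The probability of winning.}
Fix $j$ with $\pi_j\ge\xi/N$. For large $N$ we have $qN/\xi^2\le N^2\le f(2\sqrt n)$. So the truncation plays no role on $[\xi q,q/\xi]$, and $Y_{j,i}$ has density $\pi_j/x^2$ there. Condition on a value of $g_{j,i}$ that gives $Y_{j,i}=x$ in this interval.

The other blocks are independent. By a union bound, each of them contains a value above $x/\lambda$ with probability at most $\lambda/x$.

In block $i$, take $j'\ne j$ with $\pi_{j'}>0$, and define $t'\ge0$ by $\pi_{j'}f(t')=x/\lambda$. If $t'>2\sqrt n$, then $Y_{j',i}\le x/\lambda$ surely. Otherwise, Gaussian regression gives $|g_{j',i}|\le|G'|+2\rho\sqrt n$, with $G'$ standard normal and independent of $g_{j,i}$. The hazard rate of $|G'|$ at $t\ge0$ is at most $t+1$. Hence
\[
\PP(Y_{j',i}>x/\lambda\mid g_{j,i})
\le e^{2\rho\sqrt n(2\sqrt n+1)}\,\PP(|G'|>t')\le\frac{2\lambda\pi_{j'}}x .
\]
Take a union bound over $j'$, and sum over the $q$ disjoint choices of $i$. With the substitution $t=q/x$,
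\begin{align*}
\PP(E_j)&\ge q\int_{\xi q}^{q/\xi}\frac{\pi_j}{x^2}\Bigl(1-\frac{2\lambda}x\Bigr)\Bigl(1-\frac\lambda x\Bigr)^{q-1}dx\\
&=\pi_j\int_\xi^{1/\xi}\Bigl(1-\frac{2\lambda t}q\Bigr)\Bigl(1-\frac{\lambda t}q\Bigr)^{q-1}dt .
\end{align*}
The last integral depends only on $\xi$ and $q$. As $q\to\infty$ it tends to $(e^{-\lambda\xi}-e^{-\lambda/\xi})/\lambda=1-O(\xi)$. Fix $q$ so large that it is within $\xi$ of this limit.

The symbols with $\pi_j<\xi/N$ have total mass at most $\xi$. Since the events $E_j$ are disjoint,
\[
\TV\bigl(\pi,\mathrm{Law}(\widehat J)\bigr)
=\sum_j\bigl(\pi_j-\PP(\widehat J=j)\bigr)_+
\le\xi+O(\xi)+\PP(\mathcal E^c)=O(\xi).
\]
No choice of parameter depended on $\pi$, so the theorem follows. \qed

\end{document}
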